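# Optimal Rates for Quantile Estimation in Simulation Models with a Smooth Output Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimation of a quantile of $m(X)$ from $n$ sequentially chosen evaluations of a $(p,C)$-smooth function $m:\mathbb{R}^d\to\mathbb{R}$, $d\ge 2$, is studied. The distribution of $X$ is known, and near the quantile the density of $m(X)$ is $r$-smooth and bounded away from zero and infinity. Kohler and Tent (2016) obtained the rate $n^{-1/2-p/d}$, up to logarithmic factors, by importance sampling around the quantile. It is shown that for standard normal $X$ and sufficiently large class constants the minimax rate is, up to logarithmic factors, $n^{-\gamma}$ with

$$\gamma=\frac12+\frac pd+\frac{s\,(2pr-d)_+}{2d\,(d+r(d-s))},\qquad s=\min\{p,1\}.$$

So their exponent is optimal if and only if $r\le d/(2p)$. For the least favorable input distribution on a cube the rate is exactly $n^{-\gamma}$. Above the threshold the rate is attained by sampling at levels away from the quantile and extrapolating. For normal $X$, no choice of surrogate in the general error bound of Kohler and Tent yields this improvement uniformly over the class.

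*AMS classification:* Primary 62G05; secondary 62C20, 65C05.

*Key words and phrases:* Quantile estimation, importance sampling, surrogate models, minimax lower bound, rate of convergence.

## 1 Introduction

In a computer experiment a technical system with uncertain inputs is represented by

$$Y=m(X),$$

where the distribution of the $\mathbb{R}^d$-valued input $X$ is known and each value of $m$ costs one run of a simulation program. Let $G(y)=\mathbf P\{m(X)\le y\}$ and $\alpha\in(0,1)$. The task is to estimate

$$q=q_{m(X),\alpha}=\inf\{y\in\mathbb{R}: G(y)\ge\alpha\}$$

from $n$ runs.

If $m(X)$ has a density $g$ which is continuous and positive at $q$, an order statistic has an error of order $n^{-1/2}$. Smoothness of $m$ permits better rates. Enss et al. (2016) replace $m$ by a surrogate $m_n$ and obtain, up to logarithms, the rate $n^{-p/d}$ for $(p,C)$-smooth $m$. Importance sampling for quantiles is studied in Cannamela, Garnier and Iooss (2008) and Egloff and Leippold (2010). Rates for it are derived in Kohler, Krzyżak and Walk (2014) and Kohler et al. (2018).

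The best rate in this line of work is due to Kohler and Tent (2016). They require a surrogate with a small local error,

$$|m_n(x)-m(x)|\le\frac{\delta_n}{2}+\frac12\,|m(x)-q|\qquad(x\in K_n),\tag{1}$$

an initial quantile estimate of accuracy $\eta_n$, and $\mathbf P\{X\notin K_n\}=o(\delta_n+\eta_n\log n)$. They then sample where $m_n$ is close to the initial estimate. Their Theorem 1 bounds the resulting error in probability by a multiple of

$$\frac{\delta_n+\eta_n\log n}{\sqrt n}.\tag{2}$$

With a spline surrogate this is $n^{-1/2-p/d}$ up to logarithms (their Theorem 2).

Lower bounds are known for deterministic methods. For Lipschitz functions on a cube and $d\ge2$, Bernard et al. (2021) and Gu and Rey (2024) show that $n^{-1/(d-1)}$ is the optimal deterministic rate for failure probabilities and quantiles, respectively. They assume that $\{|m-q|\le\delta\}$ has Lebesgue measure $O(\delta)$. Assumptions on $g$ do not imply this, because $m$ may stay close to $q$ on a large set on which the density of $X$ is small.

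In this paper we determine how far the rate $n^{-1/2-p/d}$ can be improved under assumptions of the kind made by Kohler and Tent, that is, assumptions on $m$ and $g$ only. The answer depends on the smoothness $r$ of $g$, which does not enter (2). For $d\ge2$ and standard normal $X$, the input distribution of their simulations, the minimax exponent is

$$\gamma=\frac12+\frac pd+\frac{s\,(2pr-d)_+}{2d\,(d+r(d-s))},\qquad s=\min\{p,1\}.\tag{3}$$

Smoothness of $g$ up to order $d/(2p)$ therefore does not change the exponent, and any further smoothness improves it. For $d=p=r=2$ the rate is $n^{-15/8}$ instead of $n^{-3/2}$. As $r\to\infty$, $\gamma$ tends to $1/2+p/(d-s)$.

The reason for the gain is that the level set $\{m=q\}$ can be very expensive to locate, but most nearby level sets cannot be equally expensive. If $g$ is smooth, we can estimate $G$ at a few cheap levels and extrapolate to $q$. We also show that condition (1), which ties the surrogate to the level $q$, cannot deliver this gain.

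Several tools come from earlier work. Dyadic refinement around a level set is used by Bernard et al. (2021) and Gu and Rey (2024). The sampling step is that of Kohler et al. (2018) and Kohler and Tent (2016). Interpolation of a smooth distribution function is used in multilevel Monte Carlo by Giles, Nagapetyan and Ritter (2015) and Krumscheid and Nobile (2018). Lemma 1 follows the approach to quantitative Sard theorems in Yomdin and Comte (2004), and hiding random signs from a procedure goes back to Bakhvalov (1959).

To our knowledge, the selection of cheap levels and the threshold in (3) are new, as is the construction behind the lower bounds. Independent small bumps in $m$ would normally make $g$ rough. We arrange them so that each has exactly the same smooth effect on $G$.

We use the following notation. Lebesgue measure is $\lambda$, the standard normal distribution function is $\Phi$, and $\partial^j$ stands for any partial derivative of order $j$. With $k=\lceil p\rceil-1$, a function is $(p,C)$-smooth if its partial derivatives of order $k$ exist and are Hölder continuous with exponent $p-k$ and constant $C$.

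For $p,r,C>0$ and $L\ge1$, let $\mathcal M=\mathcal M_X(p,C,r,L)$ be the class of all $(p,C)$-smooth $m:\mathbb{R}^d\to\mathbb{R}$ for which $m(X)$ has a density $g$ such that

$$g\text{ is }(r,L)\text{-smooth and }\ 1/L\le g\le L\quad\text{on }[q-1/L,\ q+1/L].$$

A *procedure with $n$ evaluations* chooses each of $n$ points as a measurable function of a random seed and the values of $m$ seen so far, and then computes its output. It may use the distribution of $X$ and the parameters of $\mathcal M$. Only evaluations of $m$ are counted. The letters $c,c_j$ denote positive constants which may change from line to line and do not depend on $n$ or $m$. Throughout, $d\ge2$.

Section 2 contains the estimate and its error bound, Section 3 the matching lower bound, and Section 4 the result on condition (1). The theorems are proved in Section 5.

## 2 An importance sampling estimate based on shifted levels

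Set

$$\kappa=\min\left\{\frac1d,\ \frac{2p+d-s}{2p\,(d+r(d-s))}\right\},\qquad \nu=\frac{1-s\kappa}{d-s}.$$

Direct calculation gives

$$\kappa\le\frac1d\le\nu,\qquad s\kappa+(d-s)\nu=1,\qquad \gamma=\frac12+p\nu\ \ge\ p\kappa(r+1),\tag{4}$$

with equality in the last relation if $2pr\ge d$. Put

$$\ell=\lceil r\rceil,\qquad R=\Big\lfloor \frac{p}{d-s}\Big\rfloor+1,\qquad N=\Big\lfloor\frac{n}{(k+1)^d(1+(\ell+1)R)+\ell+1}\Big\rfloor,$$

and let $j_0=\lfloor\kappa\log_2N\rfloor$ and $j_1=\lfloor\nu\log_2N\rfloor$.

Choose $\beta_n\ge1$. Let $\mathcal D_j$ be the subdivision of $K_n=[-\beta_n,\beta_n]^d$ into $2^{dj}$ equal closed cubes. For $Q\in\mathcal D_j$, let $P_Q$ be the polynomial of degree at most $k$ in each variable which interpolates $m$ on an equidistant grid of $(k+1)^d$ points in $Q$. By Taylor's theorem there is a constant $c_I=c_I(d,p)$ with

$$\sup_Q|m-P_Q|\le e_j:=c_I\,C\,(\beta_n2^{-j})^p.\tag{5}$$

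**Initial estimate.** Let $\tilde m$ equal $P_Q$ on each $Q\in\mathcal D_{j_0}$ and $0$ outside $K_n$. Here and below, common boundary points of cubes are assigned by a fixed rule. Let $\tilde q$ be the $\alpha$-quantile of $\tilde m(X)$, and set

$$\Delta=e_{j_0},\qquad I=[\tilde q-2\Delta,\ \tilde q+2\Delta].$$

**Importance sampling.** For disjoint sets $A,B$ define

$$\hat G_{A,B}(y)=\mathbf P_X(A)+\mathbf P_X(B)\cdot\frac1N\sum_{i=1}^N 1_{\{m(Z_i)\le y\}},\tag{6}$$

where $Z_1,\dots,Z_N$ are new independent draws from the distribution of $X$ given $X\in B$. The second term is zero if $\mathbf P_X(B)=0$.

If $2pr\le d$, we estimate $G$ on $I$ by $\hat G=\hat G_{A,B}$ with

$$A=\{x\in K_n:\tilde m(x)<\tilde q-3\Delta\},\qquad B=\{x\in K_n:|\tilde m(x)-\tilde q|\le3\Delta\}.$$

This is essentially the method of Kohler and Tent. If $2pr>d$, we construct $\hat G$ by the next two steps.

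**Refinement at a level $y$.** Let $\mathcal A_{j_0}(y)=\mathcal D_{j_0}$. Let $\mathcal A_{j+1}(y)$ consist of the $2^d$ children of every $Q\in\mathcal A_j(y)$ with $\min_Q|P_Q-y|\le e_j$. We stop at the largest $J=J(y)\in\{j_0,\dots,j_1\}$ for which

$$\sum_{j=j_0+1}^{J}|\mathcal A_j(y)|\le N.$$

Each $\mathcal A_{j+1}(y)$ is known before $m$ is evaluated on its cubes, so this costs at most $(k+1)^dN$ evaluations.

The cubes left undivided cover $K_n$. Let $m_y=P_Q$ on each of them, and put

$$A_y=\{x\in K_n:m_y(x)<y-e_J\},\qquad B_y=\{x\in K_n:|m_y(x)-y|\le e_J\}.$$

**Choice of levels and extrapolation.** For $i=0,\dots,\ell$, draw $R$ independent levels uniformly from

$$W_i=[\tilde q+(2i+3)\Delta,\ \tilde q+(2i+4)\Delta].$$

Refine at each of them, and let $y_i$ be one for which $J$ is largest. Let $\hat G$ be the polynomial of degree at most $\ell$ with

$$\hat G(y_i)=\hat G_{A_{y_i},B_{y_i}}(y_i)\qquad(i=0,\dots,\ell).$$

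In both cases our estimate $\hat q_n$ is the smallest minimizer of $|\hat G-\alpha|$ on $I$. Since $2^{dj_0}\le N$, it uses at most $n$ evaluations.

**Theorem 1** *Let $d\ge2$, $\alpha\in(0,1)$, $p,r,C>0$ and $L\ge1$. Let $X$ have any known distribution, and assume*

$$1\le\beta_n\le(\log n)^2\qquad\text{and}\qquad\mathbf P\{X\notin K_n\}\le n^{-\gamma}.$$

*Then for $n\ge n_0$*

$$\sup_{m\in\mathcal M}\mathbf E\,|\hat q_n-q_{m(X),\alpha}|\le c\,\beta_n^{p(r+1)}\,n^{-\gamma}.$$

*The constants $c$ and $n_0$ depend only on $d,p,C,L$ and an upper bound on $r$.*

**Remark 1.** As in Kohler and Tent (2016), exact integration can be avoided. Replace $\tilde q$ and the probabilities in (6) by empirical versions, each computed from $\lceil n^{2\gamma}\rceil$ new values of $X$. This needs no evaluation of $m$ and changes (6) by at most $n^{-\gamma}$ in expectation. Because of the margins in the first step of the proof, $|\tilde q-q|\le 2\Delta$ still holds with probability tending to one. So the rate persists in probability.

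**Remark 2.** The estimate uses $p$, $C$ and $r$. For normal $X$, the method of Lepski (1990) replaces knowledge of $r$ by knowledge of a bound $r^*\ge r$.

Compute estimates $\hat q^{(i)}$ for $r_i=ir^*/\lceil\log n\rceil$, $i\le\lceil\log n\rceil$, from $n'=\lfloor n/\lceil\log n\rceil\rfloor$ evaluations each. Surround $\hat q^{(i)}$ by an interval of radius $(\log n)^{2+2p(r^*+1)}(n')^{-\gamma(r_i)}$. Output a common point of the longest initial sequence of these intervals that has one.

There is an $L'$ with $\mathcal M\subseteq\mathcal M_X(p,C,r',L')$ for all $r'\le r$. By Theorem 1 and Markov's inequality, all intervals with $r_i\le r$ therefore contain $q$ with probability tending to one. Since $\gamma$ is Lipschitz in $r$, the error is then at most $(\log n)^c\,n^{-\gamma(r)}$.

## 3 A minimax lower bound

The next theorem shows that the exponent $\gamma$ cannot be increased. The infima extend over all procedures with $n$ evaluations.

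**Theorem 2** *Let $d\ge2$, $\alpha\in(0,1)$ and $p,r>0$. There are constants $C_0,L_0,c,n_0$, depending only on $d,\alpha,p,r$, such that the following holds for $C\ge C_0$, $L\ge L_0$ and $n\ge n_0$.*

*a) If $X$ is standard normal on $\mathbb{R}^d$, then*

$$\inf_{\hat q}\ \sup_{m\in\mathcal M}\mathbf P\left\{|\hat q-q_{m(X),\alpha}|\ge c\,(\log n)^{-p(r+1)/2}\,n^{-\gamma}\right\}\ge\frac14 .$$

*This remains true if the supremum is restricted to those $m$ for which $g$ is infinitely differentiable on $\mathbb{R}$.*

*b) There is a positive density on $[0,1]^d$, depending on $n$ but bounded uniformly in $n$, such that for $X$ with this density*

$$\inf_{\hat q}\ \sup_{m\in\mathcal M}\mathbf P\left\{|\hat q-q_{m(X),\alpha}|\ge c\,n^{-\gamma}\right\}\ge\frac14 .$$

**Corollary 1** *Under the assumptions of Theorem 2, let $\mathcal R_n(X)=\inf_{\hat q}\sup_{m\in\mathcal M}\mathbf E|\hat q-q_{m(X),\alpha}|$. For standard normal $X$ and large $n$,*

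$$c^{-1}(\log n)^{-p(r+1)/2}\le n^{\gamma}\,\mathcal R_n(X)\le c\,(\log n)^{p(r+1)/2}.$$

*The supremum of $\mathcal R_n(X)$ over all distributions on $[0,1]^d$ is of exact order $n^{-\gamma}$.*

**Proof.** Combine Theorem 2 with Theorem 1 for $\beta_n=\sqrt{2(\gamma+1)\log n}$ and for $\beta_n=1$. □

**Remark 3.** The functions in part a) satisfy the assumptions of Theorem 2 in Kohler and Tent (2016). For $r\le d/(2p)$ the exponent of that theorem is thus optimal in the minimax sense. As usual for minimax bounds, the difficult function depends on $n$.

**Remark 4.** Theorem 3 b) in Kohler and Tent (2016) gives a faster rate under a condition which forces $\{m=q\}$ to contain at most one point. This cannot occur for $d\ge2$. The complement of a point is connected, so $m-q$ would have constant sign on it. Since $m(X)$ has a density, this contradicts $G(q)=\alpha\in(0,1)$.

## 4 A lower bound on the local error of a surrogate

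One might hope to reach $n^{-\gamma}$ through (2) with a better, adaptively chosen surrogate. This fails even if the distribution of $m(X)$ is known exactly. Let $G^*$ be the distribution function of a standard normal variable if $p\ge1$, and that of its arctangent if $p<1$.

**Theorem 3** *Let $X$ be standard normal on $\mathbb{R}^d$, $d\ge2$, and let $\alpha\in(0,1)$ and $p>0$. There are $C_0,c>0$ with the following property. Let $n\ge3$ and*

$$\delta_n\le\delta_n^*:=c\,(\log n)^{-p/2}\,n^{-p/d}.$$

*Consider any procedure with $n$ evaluations which outputs a function $m_n$ and a set $K_n$ with $\mathbf P_X(\mathbb{R}^d\setminus K_n)\le\delta_n^*$. Then there is a $(p,C_0)$-smooth $m$, for which $m(X)$ has distribution function $G^*$, such that (1) holds with probability at most $2^{-n}$.*

**Remark 5.** For every $r$ these functions belong to $\mathcal M$ once $C$ and $L$ are large. Hence the assumptions behind (2) can hold uniformly over $\mathcal M$ only if $\delta_n+\eta_n\log n\ge\delta_n^*$ for large $n$. For $r>d/(2p)$, the bound (2) then exceeds the minimax rate by a power of $n$, whichever surrogate is used.

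## 5 Proofs

### 5.1 Proof of Theorem 1

We begin by bounding the cost of a random level. We use Theorem 2 of Milnor (1964), by which the zero set in $\mathbb{R}^i$ of a polynomial of degree at most $k\ge1$ has at most $k(2k-1)^{i-1}$ connected components.

**Lemma 1** *Let $m$ be $(p,C)$-smooth, let $U$ be uniform on an interval $W$ of length $\Delta=e_{j_0}$, and let $j\ge j_0$. Then, with $c=c(d,p)$,*

$$\mathbf E\,\big|\{Q\in\mathcal D_j:\operatorname{dist}(U,m(Q))\le2e_j\}\big|\le c\,2^{sj_0+(d-s)j}.$$

**Proof.** Each $m(Q)$ is an interval, so the expectation is at most

$$\frac1\Delta\sum_{Q\in\mathcal D_j}\big(\lambda(m(Q)\cap W)+4e_j\big).$$

We have $2^{dj}e_j/\Delta=2^{dj-p(j-j_0)}\le2^{sj_0+(d-s)j}$. If $p\le1$, then $\lambda(m(Q))\le c\,e_j$ and the assertion follows.

Let $p>1$, fix $Q_0\in\mathcal D_{j_0}$ and put $H=2^{j-j_0}$. It suffices to show

$$\sum_{Q\in\mathcal D_j,\ Q\subseteq Q_0}\lambda(m(Q)\cap W)\le c\,\Delta H^{d-1}.\tag{7}$$

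Write $m=P+E$, where $P$ is the Taylor polynomial of degree $k$ at the center of $Q_0$. Then $|E|\le c\Delta$ on $Q_0$. By the corresponding bound on $\nabla E$, the oscillation of $E$ on each $Q$ is at most $c\Delta/H$.

Let $W'$ be $W$ enlarged by $c\Delta$ on both sides, and let $\pi_W,\pi_{W'}$ be the nearest point projections onto these intervals. On $Q_0$ we have $\pi_W(m)=\pi_W(\pi_{W'}(P)+E)$. The oscillation of $\pi_W(m)$ on $Q$ equals $\lambda(m(Q)\cap W)$, and likewise for $P$ and $W'$. Hence

$$\lambda(m(Q)\cap W)\le\lambda(P(Q)\cap W')+c\Delta/H .$$

So the left side of (7) is at most

$$\int_{W'}\big|\{Q\subseteq Q_0:y\in P(Q)\}\big|\,dy+c\,\Delta H^{d-1}.$$

To bound the integrand, exclude the finitely many values $y$ which $P$ takes at vertices of the cubes. Suppose $Q$ meets $Z=\{P=y\}$. Choose a face $F$ of $Q$, possibly $Q$ itself, which meets $Z$ and has the smallest possible dimension $i\ge1$. Then $Z$ misses the relative boundary of $F$. So the relative interior of $F$ contains a whole component of the intersection of $Z$ with the affine hull of $F$.

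There are at most $\binom di(H+1)^{d-i}$ such affine hulls. Each carries at most $k(2k-1)^{i-1}$ components, and each face belongs to at most $2^d$ cubes. The integrand is therefore at most $cH^{d-1}$, which proves (7). □

**Proof of Theorem 1.** We have $c^{-1}n^{-p/d}\le\Delta\le c\,\beta_n^p n^{-p\kappa}$. So for large $n$

$$(2\ell+8)\Delta\le1/L\qquad\text{and}\qquad n^{-\gamma}\le\Delta/(2L).$$

*Step 1: reduction to the estimation of $G$.* By (5),

$$\mathbf P\{\tilde m(X)\le q+2\Delta\}\ge G(q+\Delta)-n^{-\gamma}\ge\alpha+\Delta/(2L),$$

$$\mathbf P\{\tilde m(X)\le q-2\Delta\}\le G(q-\Delta)+n^{-\gamma}\le\alpha-\Delta/(2L).$$

Thus $|\tilde q-q|\le2\Delta$. In particular $q\in I$, and both $I$ and the $2\Delta$-neighborhoods of all $W_i$ lie in $[q-1/L,q+1/L]$. Since $G(q)=\alpha$ and $\hat q_n$ minimizes $|\hat G-\alpha|$ on $I$,

$$|\hat q_n-q|\le L\,|G(\hat q_n)-\alpha|\le2L\sup_I|\hat G-G|.\tag{8}$$

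*Step 2: the case $2pr\le d$.* For $y\in I$ we have $m<y$ on $A$ and $m>y$ on $K_n\setminus(A\cup B)$. Hence $|\mathbf E\hat G(y)-G(y)|\le n^{-\gamma}$. On $B$ we have $|m-\tilde q|\le4\Delta$, so $\mathbf P_X(B)\le8L\Delta$.

The empirical distribution function of $N$ independent observations has uniform error greater than $t$ with probability at most $2e^{-2Nt^2}$ (Massart (1990)). Therefore

$$\mathbf E\sup_I|\hat G-G|\le n^{-\gamma}+c\,\Delta/\sqrt N\le c\,\beta_n^pn^{-\gamma},$$

and (8) gives the assertion. From now on let $2pr>d$.

*Step 3: the depth of the refinement.* If $Q\in\mathcal A_j(y)$ is divided, then $\operatorname{dist}(y,m(Q))\le2e_j$. Let $U$ be uniform on $W_i$ and let $j_0\le j<j_1$. By (4), $2^{sj_0+(d-s)j_1}\le N$. Markov's inequality, Lemma 1 and $d-s\ge1$ give

$$\mathbf P\{J(U)\le j\}\le\frac1N\sum_{l=j_0}^{j}\mathbf E|\mathcal A_{l+1}(U)|\le c\,2^{-(d-s)(j_1-j)}.$$

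Now $J(y_i)$ is the maximum of $R$ independent copies of $J(U)$, and $R(d-s)>p$. Hence

$$\mathbf E\,e_{J(y_i)}\le e_{j_1}\Big(1+c^R\sum_{l\ge1}2^{l(p-R(d-s))}\Big)\le c\,\beta_n^p\,n^{-p\nu}.\tag{9}$$

*Step 4: the error at the selected levels.* Fix $y=y_i$ and write $J=J(y)$. On an undivided cube of generation $j<J$ we have $|m_y-y|>e_j\ge\max\{e_J,|m_y-m|\}$. On a cube of generation $J$ we have $|m_y-m|\le e_J$.

It follows that a point $x\in K_n\setminus B_y$ satisfies $m(x)\le y$ exactly when $x\in A_y$. It also follows that $|m-y|\le2e_J$ on $B_y$, so $\mathbf P_X(B_y)\le4Le_J$.

Given the levels, $\hat G(y)$ thus has bias at most $n^{-\gamma}$ and standard deviation at most $2Le_J/\sqrt N$. By (9) and (4),

$$\mathbf E|\hat G(y_i)-G(y_i)|\le c\,\beta_n^p\,n^{-\gamma}.\tag{10}$$

*Step 5: extrapolation.* The nodes $y_i$ are at least $\Delta$ apart and within $(2\ell+6)\Delta$ of every point of $I$. Their Lagrange basis polynomials are therefore bounded on $I$ by $(2\ell+6)^\ell$.

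On $I$ and at the nodes, $G$ differs from its Taylor polynomial of degree $\ell$ at $q$ by at most $c\Delta^{r+1}$. Interpolation reproduces that polynomial, so

$$\sup_I|\hat G-G|\le c\,\Big(\Delta^{r+1}+\sum_{i=0}^{\ell}|\hat G(y_i)-G(y_i)|\Big).$$

Since $p\kappa(r+1)=\gamma$, we have $\Delta^{r+1}\le c\,\beta_n^{p(r+1)}n^{-\gamma}$. Together with (8) and (10) this proves the theorem. □

### 5.2 A family of functions with explicit output distribution

Fix a $C^\infty$ function $\chi:\mathbb{R}\to[0,1]$ which equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-3/4,3/4]$. Let $\rho$ be the convolution of $1_{[-1/2,1/2]}$ with an even $C^\infty$ density supported in $[-1/4,1/4]$. Then

$$\operatorname{supp}\rho\subseteq[-3/4,3/4],\qquad\rho\ge\tfrac12\ \text{ on }[-\tfrac12,\tfrac12],\qquad\sum_{l\in\mathbb{Z}}\rho(t+l)=1.\tag{11}$$

Set $\psi(t)=\chi(8t)$, $\zeta(t)=t\,\chi(t/2)$ and $\phi(t)=\rho(2t-1)$. The function $\phi$ is supported in $(0,1)$, equals $1$ on $[3/8,5/8]$ and has integral $1/2$.

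We use three elementary facts.

**(F1)** Let $h\in C^\infty(\mathbb{R})$ have support in $(-1,1)$ and satisfy $|h'|\le1/2$. Define $\omega(t)$ by $t=\omega+h(\omega)$. Then $\omega$ is an increasing diffeomorphism of $[-1,1]$, and $\omega(t)=t$ wherever $h(t)=0$. Since $\omega(t)\le y$ is equivalent to $t\le y+h(y)$,

$$\lambda\{t\in[-1,1]:\omega(t)\le y\}-\lambda\{t\in[-1,1]:t\le y\}=h(y)\qquad(y\in\mathbb{R}).$$

**(F2)** Compose a fixed $C^\infty$ function on a compact set with functions whose derivatives of each order $j\ge1$ are bounded by $c_jS^j$. By the chain rule, the composition satisfies bounds of the same form.

**(F3)** If $|\partial^jf|\le c_j\,\varepsilon S^j$ on $\mathbb{R}^d$ for all $j\ge0$, then $f$ is $(p,c\,\varepsilon S^p)$-smooth. Indeed, $|\partial^kf(x)-\partial^kf(x')|\le c\,\varepsilon S^k\min\{1,S\|x-x'\|\}$.

Write $D=[-1,1]^d$. For $\xi\in\{-1,1\}^V$ put $\bar\xi=V^{-1}\sum_i\xi_i$.

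**Lemma 2** *There is a constant $\sigma_0\in(0,1/16]$ with the following property. Let $0<\sigma\le\sigma_0$ and $0<\tau\le\sigma_0\sigma$. Let $T\le M$ be positive integers with $\sigma M\ge1$, and set $V=\lceil\sigma M\rceil\,T\,M^{d-2}$. Then there are $C^\infty$ functions $w_0$ and $w_\xi$, $\xi\in\{-1,1\}^V$, from $D$ to $[-1,1]$, which equal $z_1$ near the boundary of $D$ and satisfy:*

*(i) For all $j\ge0$, $|\partial^j(w_0-z_1)|\le c_j\sigma T^j$ and $|\partial^j(w_\xi-w_0)|\le c_j\tau M^j$, where $c_j$ depends only on $j$ and $d$.*

*(ii) For each $z$, the value $w_\xi(z)$ depends on at most one component of $\xi$.*

*(iii) For all $y\in\mathbb{R}$,*

$$\lambda\{z\in D:w_\xi(z)\le y\}=\lambda\{z\in D:z_1\le y\}+2^{-d}\,\tau\,\bar\xi\,\psi(y).$$

*(iv) There are disjoint sets $E_1,\dots,E_V\subseteq D$ of volume $4^{-d}\tau/V$, not depending on $\xi$, such that $\xi_i\,w_\xi\le-\tau/6$ on $E_i$.*

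**Proof.** Choose $\sigma_0\le1/16$ with $\sigma_0(2\|\chi'\|_\infty+\|\rho'\|_\infty+\|\psi'\|_\infty)\le1/2$.

*Step 1: folding the level sets without changing the distribution.* Divide $[-1,1]$ into $T$ equal intervals with centers $a_1,\dots,a_T$, and put $t_l=2T(z_2-a_l)$. Set

$$b(z)=\sigma\sum_{l=1}^T\zeta(t_l)\prod_{\mu=3}^d\chi(z_\mu),$$

and define $w_0(z)$ by

$$z_1=w_0-b(z)\,\chi(w_0).$$

The summands of $b$ have disjoint supports, so $|b|\le2\sigma$. Moreover, $b$ does not depend on $z_1$, and it has integral zero because $\zeta$ is odd. Applying (F1) on each line in direction $z_1$ and integrating over these lines gives

$$\lambda\{w_0\le y\}=\lambda\{z_1\le y\}\qquad(y\in\mathbb{R}).\tag{12}$$

Near the boundary of $D$ we have $w_0=z_1$. By the implicit function theorem, $\chi(w_0)$ is a fixed smooth function of $(z_1,b)$. Since $w_0-z_1=b\,\chi(w_0)$ and $|\partial^jb|\le c_j\sigma T^j$, (F2) and the product rule give the first bound in (i).

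On each of the disjoint slabs

$$S_l=\{z\in D:\ |z_1|\le1/4,\ |t_l|\le1,\ |z_\mu|\le1/2\text{ for }\mu\ge3\}$$

the function $w_0$ is affine, namely $w_0=z_1+\sigma t_l$.

*Step 2: inserting the signs.* Put $H=\lceil\sigma M\rceil$, so that $H/\sigma\le2M$. Index the signs by $i=(i_1,\dots,i_d)$ with $0\le i_1<H$, $1\le i_2\le T$ and $0\le i_\mu<M$ for $\mu\ge3$. Define

$$\phi_i(z)=\sum_{l'\in\mathbb{Z}}\phi\Big(\frac{Hz_1}{\sigma}-i_1-l'H\Big)\prod_{\mu=3}^d\phi\big(M(z_\mu+\tfrac12)-i_\mu\big),\qquad\theta_l=\frac\tau\sigma\sum_{i:\,i_2=l}\xi_i\,\phi_i .$$

These functions do not depend on $z_2$ and have period $\sigma$ in $z_1$. For fixed $i_2$ the $\phi_i$ have disjoint supports, so $|\theta_l|\le\sigma_0$.

Outside the slabs let $w_\xi=w_0$. On $S_l$ let $w_\xi=z_1+\sigma\omega$, where $\omega$ solves

$$t_l=\omega+h(\omega),\qquad h(\omega)=\theta_l(z)\,\rho(\omega)\,\psi(z_1+\sigma\omega).\tag{13}$$

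Here $|h'|\le1/2$, so $\omega$ is well defined, and (ii) holds.

The function $h$ vanishes identically if $|z_1|\ge3/16$, or if $|z_\mu|$ is close to $1/2$ for some $\mu\ge3$. Also $h(t_l)=0$ for $|t_l|\ge3/4$. Hence $w_\xi=w_0$ near the boundary of $S_l$, and $w_\xi$ is smooth on $D$.

On $S_l$ we have

$$w_\xi-w_0=-\sigma\theta_l\cdot\rho(\omega)\psi(z_1+\sigma\omega).$$

The factor $\rho(\omega)\psi(z_1+\sigma\omega)$ is a fixed smooth function of $(t_l,z_1,\sigma,\theta_l)\in[-1,1]^2\times[0,\sigma_0]\times[-\sigma_0,\sigma_0]$. As $T\le M$ and $|\partial^j\theta_l|\le c_j(\tau/\sigma)M^j$, (F2) gives the second bound in (i).

*Step 3: every sign has the same effect.* Apply (F1) on a line in direction $z_2$ within $S_l$. Passing from $w_0$ to $w_\xi$ changes the length of the part of this line on which the function is at most $y$ by

$$\frac1{2T}\,h\Big(\frac{y-z_1}{\sigma}\Big)=\frac{\psi(y)}{2T}\,\theta_l(z)\,\rho\Big(\frac{y-z_1}{\sigma}\Big).$$

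This expression vanishes for $|z_1|>1/4$, so we may integrate it over all $z_1\in\mathbb{R}$. By periodicity and (11), the integral in $z_1$ of $\phi_i(z)\rho((y-z_1)/\sigma)$ equals the integral of $\phi_i$ over one period. Hence, for all $i$ and $y$,

$$\int\phi_i(z)\,\rho\Big(\frac{y-z_1}{\sigma}\Big)\,dz_1\,dz_3\cdots dz_d=\frac{\sigma}{2H}\,(2M)^{-(d-2)}.$$

The total change over all slabs is therefore

$$\frac{\psi(y)}{2T}\cdot\frac\tau\sigma\cdot\frac{\sigma}{2H}\,(2M)^{-(d-2)}\sum_i\xi_i=2^{-d}\,\tau\,\bar\xi\,\psi(y).$$

Together with (12) this proves (iii).

*Step 4: the sets $E_i$.* Let $E_i$ consist of the $z\in S_{i_2}$ with $|z_1|\le\sigma/2$ and $|w_0(z)|\le\tau/4$ for which, for some $l'$, all arguments of $\phi$ in the definition of $\phi_i$ lie in $[3/8,5/8]$. These sets are disjoint and have volume

$$\frac{\sigma}{4H}\cdot\frac{\tau}{4\sigma T}\cdot(4M)^{-(d-2)}=4^{-d}\tau/V.$$

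For $z\in E_i$ put $\omega_0=-z_1/\sigma\in[-1/2,1/2]$. Then $w_\xi=\sigma(\omega-\omega_0)$ and $\sigma h(\omega_0)=\xi_i\tau\rho(\omega_0)$. By (13) and the mean value theorem,

$$w_\xi=\vartheta\cdot\big(w_0-\xi_i\,\tau\rho(\omega_0)\big)\qquad\text{for some }\vartheta\in[2/3,2].$$

Since $\rho(\omega_0)\ge1/2$ and $|w_0|\le\tau/4$, (iv) follows. □

We now place this construction in a region of small input density. Put $a=\min\{\alpha,1-\alpha\}/4$ and $c_*=2^{-d}a^{d-1}$, and let $0<\Delta\le a$. In both of the following settings $X$ has independent components, and $(F_1(X_1),\dots,F_d(X_d))$ is uniform on the unit cube.

*Setting (N).* $X$ is standard normal, $F_\mu=\Phi$ for all $\mu$, and $\Lambda=\sqrt{\log(1/\Delta)}$. Let $\Psi=\Phi^{-1}$ if $p\ge1$, and $\Psi=\arctan\circ\,\Phi^{-1}$ if $p<1$.

*Setting (C).* $X$ takes values in $[0,1]^d$, $\Lambda=1$, and $\Psi$ is the identity. Fix a $C^\infty$ distribution function $F_0$ with $F_0(1/2)=0$ and $F_0(1)=1$, and set

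$$F_1(t)=6\Delta t+(1-6\Delta)F_0(t)\qquad(t\in\mathbb{R}).$$

For $\mu\ge2$ let $F_\mu$ be a fixed bounded increasing $C^\infty$ function with bounded derivatives and $F_\mu(t)=t$ on $[0,1]$. The distribution function of $X_\mu$ on $[0,1]$ is $F_\mu$.

Let $G^*$ be the distribution function of $\Psi(U)$ for $U$ uniform on $(0,1)$. In setting (N) this agrees with Section 4, and $G^*\in C^\infty(\mathbb{R})$.

**Lemma 3** *In either setting, and for parameters as in Lemma 2, there are $C^\infty$ functions $m_\xi:\mathbb{R}^d\to\mathbb{R}$, $\xi\in\{-1,1\}^V$, with the following properties. The constants depend only on $d,\alpha,p$.*

*(i) $m_\xi$ is $\big(p,\ c\,(1+\Delta\Lambda^p(\sigma T^p+\tau M^p))\big)$-smooth.*

*(ii) For each $x$, the value $m_\xi(x)$ depends on at most one component of $\xi$.*

*(iii) The distribution function and the $\alpha$-quantile of $m_\xi(X)$ are*

$$G_\xi=G^*+c_*\Delta\,\tau\,\bar\xi\;\psi\Big(\frac{G^*-\alpha}{\Delta}\Big),\qquad q_\xi=\Psi(\alpha-c_*\Delta\,\tau\,\bar\xi).$$

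*(iv) There are disjoint sets $E_1',\dots,E_V'$, not depending on $\xi$, with $\mathbf P_X(E_i')=2^{-d}c_*\Delta\tau/V$ and $\xi_i\,(m_\xi-\Psi(\alpha))\le-c\,\Delta\tau$ on $E_i'$.*

**Proof.** *Step 1: a function with uniform output.* For $|u_1|\le1/2$ and $u_2\in\mathbb{R}$ set

$$v(u_1,u_2)=\alpha+u_1\sin\varphi+(u_2-\alpha)\cos\varphi,\qquad\varphi=\frac\pi2\,\chi\Big(\frac{\|(u_1,u_2-\alpha)\|}{4a}\Big).$$

Then $v=\alpha+u_1$ on the disc of radius $2a$ around $(0,\alpha)$, and $v=u_2$ outside the disc of radius $3a$. So $v$ extends to a smooth function on $\mathbb{R}^2$ with period one in $u_1$.

On $[-1/2,1/2]\times[0,1]$, $v$ is the second coordinate of a map which rotates each circle around $(0,\alpha)$. This map preserves the rectangle and its area measure. By periodicity,

$$v^*(u)=v(u_1-2\Delta,\ u_2)$$

is therefore uniform on $(0,1)$ when $u$ is uniform on the unit cube.

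*Step 2: definition of $m_\xi$.* Introduce the coordinates

$$z_1=(u_1-2\Delta)/\Delta,\qquad z_\mu=(u_\mu-\alpha)/a\quad(\mu\ge2).$$

The box $\{z\in D\}$ lies in the unit cube, and on it $v^*=\alpha+\Delta z_1$. Let $v_\xi=\alpha+\Delta w_\xi(z)$ on this box and $v_\xi=v^*$ elsewhere. With $u_\mu=F_\mu(x_\mu)$ define

$$m_\xi(x)=\Psi(v_\xi(u)).$$

Part (ii) is inherited from Lemma 2. Since $du=\Delta a^{d-1}dz$, Lemma 2 (iii) shows that $v_\xi(u)$ has the distribution function

$$t\mapsto t+c_*\Delta\tau\bar\xi\,\psi((t-\alpha)/\Delta)\qquad(0\le t\le1).$$

This gives (iii), because $\psi=1$ on $[-1/16,1/16]$ and $|c_*\tau\bar\xi|<1/16$. Part (iv) follows from Lemma 2 (iv), because $\Psi'\ge c$ on $[\alpha-a,\alpha+a]$.

*Step 3: smoothness.* Let $m^*=\Psi(v^*)$, and let $m_0$ be defined like $m_\xi$ with $w_0$ in place of $w_\xi$.

Where $|u_2-\alpha|\le3a$, we have $|v^*-\alpha|\le3a$, and $\Psi$ is smooth on this compact range. Elsewhere $m^*=\Psi(F_2(x_2))$, which is $x_2$, $\arctan x_2$ or $F_2(x_2)$. So all derivatives of $m^*$ of positive order are bounded uniformly in $\Delta$, and for $p<1$ so is $m^*$ itself. Hence $m^*$ is $(p,c)$-smooth.

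On $\{z\in D\}$, the derivatives of order $j\ge1$ of the map $x\mapsto z$ are bounded by $c_j\Lambda^j$. In setting (C) this holds because $z_1=6x_1-2$ there. In setting (N), $\Delta\le\Phi(x_1)\le3\Delta<1/2$ implies $-\sqrt2\,\Lambda\le x_1<0$. The Mills ratio bound $\Phi'(x_1)\le(1+|x_1|)\Phi(x_1)$ then gives

$$|\Phi^{(j)}(x_1)|\le c_j(1+|x_1|)^{j}\,\Phi(x_1)\le c_j\Lambda^j\Delta .$$

The differences $m_0-m^*$ and $m_\xi-m_0$ are supported in the interior of $\{z\in D\}$. There

$$m_\xi-m_0=\Delta\,(w_\xi-w_0)\int_0^1\Psi'\big(\alpha+\Delta(w_0+t(w_\xi-w_0))\big)\,dt,$$

and the same formula holds for $m_0-m^*$ with $(w_0,z_1)$ in place of $(w_\xi,w_0)$. Lemma 2 (i) and the chain rule yield

$$|\partial^j(m_0-m^*)|\le c_j\Delta\sigma(\Lambda T)^j,\qquad|\partial^j(m_\xi-m_0)|\le c_j\Delta\tau(\Lambda M)^j .$$

Now (F3) proves (i). □

### 5.3 Proof of Theorem 2

For part a) use setting (N) and $\Lambda_n=\sqrt{\log n}$. For part b) use setting (C) and $\Lambda_n=1$.

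*Step 1: choice of the parameters.* Let

$$\Delta=a\,n^{-p\kappa}\Lambda_n^{-p},\qquad\tau=\sigma_0^2\,n^{-p(\nu-\kappa)}\Lambda_n^{-pr},\qquad M=\lceil2n^\nu/\sigma_0\rceil,$$

$$(\sigma,T)=\begin{cases}(\sigma_0,\ \lceil n^\kappa\rceil)&\text{if }p\ge1,\\[2pt](\sigma_0\,n^{-p(\nu-\kappa)},\ \lceil n^\nu\rceil)&\text{if }p<1.\end{cases}$$

The conditions of Lemma 2 hold. From $\sigma TM^{d-1}\le V\le2\sigma TM^{d-1}$ and $s\kappa+(d-s)\nu=1$ we get

$$2n\le V\le c\,n.$$

Moreover $\Lambda\le c\Lambda_n$ and $\sigma T^p+\tau M^p\le c\,n^{p\kappa}$. By Lemma 3 (i), all $m_\xi$ are $(p,C_0)$-smooth for a constant $C_0$.

*Step 2: smoothness of the output density.* Call $\xi$ admissible if $|\bar\xi|\le2/\sqrt V$. The density of $G^*$ is smooth and positive near $\Psi(\alpha)$, and $|q_\xi-\Psi(\alpha)|\le c\Delta$.

By Lemma 3 (iii), the derivative of order $j\ge0$ of $(G_\xi-G^*)'$ is bounded by $c_j\tau|\bar\xi|\Delta^{-j}$. For admissible $\xi$, this perturbation of the density is thus uniformly $O(n^{-1/2})$. By (F3) and (4) it is $r$-smooth with constant at most

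$$c\,\tau\,n^{-1/2}\Delta^{-r}\le c\,n^{p\kappa(r+1)-\gamma}\le c.$$

Hence there is an $L_0$ such that, for large $n$, $m_\xi\in\mathcal M_X(p,C_0,r,L_0)\subseteq\mathcal M$ for every admissible $\xi$. In setting (N) the density of $m_\xi(X)$ is $C^\infty$ on $\mathbb{R}$.

*Step 3: the sum of the signs cannot be estimated.* Fix a procedure and let $\xi$ be uniform on $\{-1,1\}^V$. With each evaluation, reveal the one sign on which its value may depend. Given the seed and the revealed signs, the output $\hat q$ is fixed. At least $n$ signs remain, and they are independent and uniform.

The conditional distribution of $\sum_i\xi_i$ therefore has atoms of mass at most $n^{-1/2}$, spaced two apart. For $n\ge16$ it gives probability at most $1/4+n^{-1/2}\le1/2$ to any interval of length $\sqrt n/2$.

By Lemma 3 (iii),

$$|q_\xi-q_{\xi'}|\ge c\,\frac{\Delta\tau}{V}\,\Big|\sum_i\xi_i-\sum_i\xi_i'\Big|.$$

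So with probability at least $1/2$,

$$|\hat q-q_\xi|\ge c\,\frac{\Delta\tau\sqrt n}{V}\ge c\,\Lambda_n^{-p(r+1)}\,n^{-\gamma}.\tag{14}$$

By Chebyshev's inequality, $\xi$ is admissible with probability at least $3/4$. Thus $\xi$ is admissible and (14) holds with probability at least $1/4$. Consequently there is an admissible $\xi$ for which (14) has probability at least $1/4$ with respect to the seed. □

### 5.4 Proof of Theorem 3

Apply Lemma 3 in setting (N) with

$$\Delta=a\,n^{-p/d}(\log n)^{-p/2},\qquad\sigma=\sigma_0,\qquad\tau=\sigma_0^2,\qquad T=M=2\lceil4n^{1/d}/\sigma_0\rceil.$$

All $m_\xi$ are $(p,C_0)$-smooth for a constant $C_0$, and $V\ge8n$ is even. Group the indices into $V/2$ pairs. Give the two members of each pair opposite signs, uniformly at random and independently for different pairs. Then $\bar\xi=0$, so $m_\xi(X)$ has distribution function $G^*$ and quantile $q=\Psi(\alpha)$.

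By Lemma 3 (iv), we can choose the constant in $\delta_n^*$ so small that

$$\delta_n^*\le\frac V4\,\mathbf P_X(E_i')\qquad\text{and}\qquad\xi_i\,(m_\xi-q)<-\delta_n^*\ \text{ on }E_i'.$$

If (1) holds and $x\in K_n\cap E_i'$, then $|m_n(x)-m_\xi(x)|<|m_\xi(x)-q|$. Hence $m_n(x)-q$ has the sign $-\xi_i$.

Condition on the seed and on the signs of the at most $n$ pairs revealed by the evaluations. This fixes $m_n$ and $K_n$. At most $V/4$ of the sets $E_i'$ are disjoint from $K_n$. So at least $V/2-V/4-n\ge n$ unrevealed pairs have a member $i$ for which $E_i'$ meets $K_n$.

Condition (1) prescribes the signs of all these pairs, so its conditional probability is at most $2^{-n}$. Averaging shows that for at least one of our sign vectors $\xi$, condition (1) holds for $m=m_\xi$ with probability at most $2^{-n}$. □
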